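# MINIMAX RATES FOR LOCALLY SMOOTHED CONVEX PROBLEMS WITH AN EXACT ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The smoothing stochastic quasi-Newton method minimizes the average of a $\mu$-strongly convex function $f$ over balls of radius $\varepsilon$, with error $O(1/N)$ after $N$ gradients. We determine how far this rate can be improved when $f$ is $C$-Lipschitz on the region of interest and its values and gradients are available exactly. We allow all randomized algorithms and measure the error at confidence level $3/4$. We show that: (i) in every fixed dimension $n\ge2$ and for large $N$, the optimal error has exact order $\min\{C\varepsilon N^{-(n+1)/(n-1)},\,C^2\mu^{-1}N^{-(n+3)/(n-1)}\}$; (ii) for large $n$, and $N$ between roughly $n$ and $e^{n/20}$, it is $\min\{\sqrt n\,C\varepsilon,\,C^2/\mu\}/N$ up to logarithmic factors; and (iii) both lower bounds persist if the oracle returns derivatives of all orders. All three statements include the merely convex case $\mu=0$.

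## 1 INTRODUCTION

This paper concerns the locally smoothed problem

$$\min_{x\in\mathbb R^n} f_\varepsilon(x):=\mathsf E[f(x+z)],\tag{SP}$$

where $f$ is convex and $z$ is uniform on the ball $B(0,\varepsilon)$. Averaging over a ball is a standard remedy when $\nabla f$ is not Lipschitz continuous (Yousefian, Nedić, and Shanbhag 2012; Duchi, Bartlett, and Wainwright 2012). For $f=\mathsf E[F(\cdot,\xi)]$, Yousefian, Nedić, and Shanbhag (2017) solve (SP) by the recursion

$$x_{k+1}:=x_k-\gamma_kH_k\nabla F(x_k+z_k,\xi_k).\tag{S-SQN}$$

Suppose that $f$ is $\mu$-strongly convex, the matrices $H_k$ are well conditioned, and the gradients along the run are bounded by $C$. Their Theorem 2 then bounds the error in $f_\varepsilon$ after $N$ steps by a quantity of order $\sqrt n\,C^3/(\mu^2\varepsilon N)$. Projected stochastic approximation gives $C^2/(\mu N)$ (Lacoste-Julien, Schmidt, and Bach 2012). Without strong convexity it gives $CR/\sqrt N$ on a ball of radius $R$. The later smoothed quasi-Newton schemes of Jalilzadeh et al. (2022) are also no faster than $1/N$ in the number of samples, and are slower on merely convex problems.

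**Motivation and summary of contributions:** These analyses treat $z$ as arbitrary noise, for which $1/N$ and $1/\sqrt N$ are optimal (Agarwal et al. 2012). In (SP), however, the noise comes from translating a single convex function, and an algorithm may query that function anywhere. The stochastic lower bounds therefore do not apply. The classical lower bounds for exact oracles decay exponentially in $N/n$ (Nemirovski and Yudin 1983), which leaves a wide gap.

To isolate the cost of smoothing, we assume that $f$ and $\nabla f$ can be evaluated exactly. Let $\mathcal E_N$ be the minimax error after $N$ evaluations, at confidence level $3/4$, over the Lipschitz convex class of Assumption 1 below. We prove the following.

(i) For fixed $n\ge2$ and large $N$, up to constants depending only on $n$,
$$\mathcal E_N\asymp\min\Big\{C\varepsilon\,N^{-\frac{n+1}{n-1}},\ \frac{C^2}{\mu}\,N^{-\frac{n+3}{n-1}}\Big\}.$$
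In the plane, for example, the rate is $N^{-5}$ with strong convexity and $N^{-3}$ without it.

(ii) For large $n$ and $n\log(NR/\varepsilon)\lesssim N\le e^{n/20}$, the error is $\min\{\sqrt n\,C\varepsilon,\ C^2/\mu\}/N$ up to logarithmic factors. Here the exponent of (S-SQN) is optimal, but strong convexity is not needed to attain it.

(iii) The hard instances are infinitely differentiable, and the lower bounds hold even if all derivatives are returned.

Both upper bounds rest on one fact: the noise caused by smoothing is small in the directions in which $f_\varepsilon$ is flat. Inequalities of this type come from the stability theory of optimal transport (Delalande and Mérigot 2023; Letrouit and Mérigot 2024; Letrouit and Manole 2026). For (i) we apply such an inequality on thin bundles of chords of the ball. For (ii) we prove a version that gains a factor $\sqrt n$ over the diameter bound in Theorem 2.1 of Letrouit and Mérigot (2024). The strongly convex rate in (i) is the square of the rate of Katscher, Novak, and Petras (1996) for integrating convex functions of $n-1$ variables, and we borrow their idea of allocating samples by second differences. The merely convex rate needs the sharper estimate of Lemma 3(b).

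Section 2 describes the model and two schemes. Section 3 bounds their errors. Section 4 proves the lower bounds and states the minimax rates, and Section 5 concludes.

**Notation:** Norms are Euclidean unless marked otherwise, and $B(x,r)$ is a closed ball. We write $\mathbb B$ and $\mathbb S$ for the unit ball and sphere in $\mathbb R^n$, and $d:=n-1$. The symbol $|\cdot|$ denotes volume, area or cardinality, as appropriate. The constants in $\lesssim$ and $\asymp$ are universal, while those in $\lesssim_n$ and $\asymp_n$ depend only on $n$. A positive number divided by $\mu=0$ is $+\infty$.

## 2 ALGORITHM OUTLINE

**Assumption 1** (Problem class) Let $n\ge2$, $R\ge\varepsilon>0$ and $0\le\mu\le C/(6R)$. The function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $\mu$-strongly convex (convex if $\mu=0$), and $\|\nabla f\|\le C$ on $B(0,3R)$. The function $f_\varepsilon$ has a minimizer $x^*$ in $X:=B(0,R)$.

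The gradient bound already forces $\mu\le C/(3R)$, so the restriction on $\mu$ costs only a factor of two.

**Definition 1** (**Minimax error**) An algorithm knows $(n,\varepsilon,C,R,\mu)$, obtains $(f(x),\nabla f(x))$ at no more than $N$ adaptively chosen points of $\mathbb R^n$, and returns a point $\hat x$. It may be randomized. The error $\mathcal E_N$ is the infimum of all $\delta$ for which some algorithm ensures $f_\varepsilon(\hat x)-f_\varepsilon(x^*)\le\delta$ with probability at least $3/4$, for every $f$ satisfying Assumption 1.

Replacing $f$ by $f(\varepsilon\,\cdot)/(C\varepsilon)$ changes $(C,\varepsilon,R,\mu)$ to $(1,1,R/\varepsilon,\mu\varepsilon/C)$. Except in the statements of the theorems, we therefore take $C=\varepsilon=1$. We write $\varphi:=f_\varepsilon$ and $\Delta:=\varphi-\varphi(x^*)$. The divergence theorem gives

$$\nabla\varphi(x)=\frac1{|\mathbb B|}\int_{\mathbb S}f(x+\zeta)\,\zeta\,d\zeta,\tag{1}$$

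so $\varphi$ is twice continuously differentiable. Our first scheme evaluates (1) with a quadrature of Ermakov and Zolotukhin (1960).

**Lemma 1** (**Random interpolatory quadrature**) Let $\nu$ be a probability measure and let $\mathcal V\subset L^2(\nu)$ be an $m$-dimensional space containing the constants. There is a random $m$-point quadrature that, for every $h\in L^2(\nu)$, has mean $\int h\,d\nu$ and variance at most $\operatorname{dist}(h,\mathcal V)^2$.

*Proof.* Take an orthonormal basis $\phi_1=1,\phi_2,\dots,\phi_m$. Draw the nodes with density $\det(\phi_i(\zeta_j))^2/m!$ relative to $\nu^{\otimes m}$. Return the determinant with $h$ in place of $\phi_1$, divided by the original determinant. By the Cauchy–Binet formula, the mean is $\langle h,1\rangle$ and the second moment is at most $\|h\|^2-\sum_{i\ge2}\langle h,\phi_i\rangle^2$. □

**The chord estimator.** Fix $x\in X$, a unit vector $u$, and a mesh $0<w\le w_*:=1/(16\sqrt n)$. Translate so that $x=0$. Put
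$$\ell(\zeta):=u^T\zeta,\qquad \bar\zeta:=\zeta-2\ell(\zeta)u,\qquad G(\zeta):=f(\zeta)-f(\bar\zeta).$$
By (1), $\partial_u\varphi(0)=(2|\mathbb B|)^{-1}\int_{\mathbb S}\ell G$.

Let $\mathcal N$ be a maximal $w$-separated subset of $\mathbb S$, with Voronoi cells $Q_p\subset\mathbb S$. Then $\mathbb S\cap B(p,w/2)\subset Q_p\subset B(p,w)$, so $|Q_p|\asymp_nw^d$ and $|\mathcal N|\asymp_nw^{-d}$. Let $\rho:=2\sqrt d\,w$. For $p\in\mathbb S$, choose an orthonormal basis $v_1,\dots,v_d$ of $p^\perp$ and define
$$s(p):=\sum_{i=1}^d\big[f(p+\rho v_i)+f(p-\rho v_i)-2f(p)\big],\qquad r_p:=w^2+s(p)+s(\bar p).$$
For each $p\in\mathcal N$, estimate $\int_{Q_p}\ell G$ by averaging $\lceil r_p/w^2\rceil$ independent runs of Lemma 1. Use the uniform law on $Q_p$ and the space spanned by $1$ and the products $\ell A$ with $A$ affine. Add these independent estimates and divide by $2|\mathbb B|$.

**The chord-cutting scheme (CC).** Let $\eta:=1/(144n^2)$. One round takes a convex body $P\subset X$, a level $\delta>0$ and a mesh $w$.

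1. By John's theorem, choose affine coordinates in which $B(0,1/n)\subset P\subset B(0,1)$. Steps 2 and 3 are expressed in these coordinates.
2. Take a coordinate grid of cubes of diameter $\eta$. Draw a uniform point $y$ in each cube contained in $P$. Estimate $g=\nabla\varphi(y)$ by a vector $\hat g$, using one call of the chord estimator for each coordinate direction.
3. Return
$$P':=\{x\in P:\ \hat g^T(x-y)\le3\eta\|\hat g\|+2\delta\ \text{ for all pairs }(y,\hat g)\}.\tag{CC}$$

The scheme starts from $P=X$ and halves $\delta$ after each round. It outputs the point $y$ of the last round with the smallest $\|\hat g\|$. If some $P'$ has empty interior, it outputs $0$.

**The weighted centroid scheme (WC).** This scheme is intended for large $n$, and it uses the same queries as (S-SQN). Let $\chi(t):=1+t-\sqrt{1+t^2}$, $a:=10^{-4}$ and $\Lambda>0$. Start from the indicator function $\nu_0$ of $X$. Let $x_k$ be the centroid of $\nu_k$, let $g_k$ be the gradient observed at $x_k+z_k$ for a fresh uniform $z_k\in\mathbb B$, and set

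$$\nu_{k+1}(y):=\nu_k(y)\exp\Big(a\,\chi\big(g_k^T(x_k-y)/\Lambda\big)\Big).\tag{WC}$$

The output is a uniformly chosen point among $x_0,\dots,x_{N-1}$. This modifies the log-concave density method of Paes Leme, Podimata, and Schneider (2022). Their linear multiplier requires $\Lambda$ to be at least of the order of the diameter of $X$, and ours does not.

## 3 CONVERGENCE ANALYSIS

We first bound the variance of the chord estimator and deduce Theorem 1 for (CC). We then prove a variance inequality on the whole ball and deduce Theorem 2 for (WC). The next lemma is the infinitesimal form of the inequality of Delalande and Mérigot (2023).

**Lemma 2** (**Variance on a convex body**) Let $h$ be smooth and convex, with $0\le h\le L$ on a convex body $T$. Then $\min_c\int_T(\partial_uh-c)^2\le3L\int_T\partial_u^2h$.

*Proof.* By approximation we may assume $\nabla^2h\succ0$. The inequality of Brascamp and Lieb (1976) states that a density proportional to $e^{-V}$ on $T$, with $\nabla^2V\succ0$, satisfies $\operatorname{Var}(U)\le\mathsf E[\nabla U^T(\nabla^2V)^{-1}\nabla U]$. For $V=h/L$ and $U=\partial_uh$, the integrand equals $L\,\partial_u^2h$. The claim follows because $1/3\le e^{-V}\le1$. □

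**Lemma 3** (**Approximation on the cells**) In the chord estimator, let $E_p:=\min_A\int_{Q_p}\ell^2(G-A)^2$, where $A$ ranges over affine functions. Then:

(a) $\sum_{p\in\mathcal N}r_p\lesssim_nw^{2-d}$.

(b) $\sum_{p\in\mathcal N}E_p/r_p\lesssim_n\min\{w^2,\ \partial_u^2\varphi(0)\}$.

*Proof.* By mollification and (1), we may assume that $f$ is smooth, convex, and 1-Lipschitz on $B(0,3/2)$. Let $A_q$ be its tangent affine function at $q$.

(a) Define
$$\Phi(y):=\sup_{\zeta\in\mathbb S}\big\{\nabla f(\zeta)^Ty+(A_\zeta(0)-f(0)+2)\|y\|\big\}.$$
The coefficient of $\|y\|$ lies in $[0,2]$. Hence $\Phi$ is convex, 3-Lipschitz and positively homogeneous. It equals $f-f(0)+2$ on $\mathbb S$. The points $p\pm\rho v_i$ are within $\rho^2/2$ of $\mathbb S$, so replacing $f$ by $\Phi$ changes $s(p)$ by $\lesssim_nw^2$.

Let $\mathcal L$ be the nonnegative Laplacian measure of $\Phi$. Let $h\ge0$ be $\Phi$ minus a supporting affine function at $p$. By Jensen's inequality, $h(p\pm\rho v_i)$ is at most $2^n$ times the mean of $h$ on $B(p,2\rho)$. By convexity along rays, this mean is at most $2\rho$ times the mean outward derivative of $h$ on the boundary of that ball. The divergence theorem now gives
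$$s(p)\lesssim_nw^2+\rho^{2-n}\mathcal L(B(p,2\rho)).$$
These balls have overlap $\lesssim_n1$ and lie in the shell $|\|y\|-1|\le2\rho$. By homogeneity, $\mathcal L(B(0,t))=ct^{n-1}$ with $c\le3|\mathbb S|$, so the shell has measure $\lesssim_n\rho$. Thus $\sum_ps(p)\lesssim_nw^{2-d}$. The same argument applies to the reflected net.

(b) Fix $p$ and write $r=r_p$. Let $D_p(t):=\{p+v:v\perp p,\ \|v\|\le t\}$. The convex hull of the points $p\pm\rho v_i$ contains $D_p(2w)$, so $0\le f-A_p\le s(p)$ on $D_p(2w)$. For $t\le w$, every point of $\mathbb S\cap B(p,t)$ is within $w^2/2$ of $D_p(t)$. Moving this distance changes any $f-A_q$ with $q\in\mathbb B$ by at most $w^2$. The same facts hold at $\bar p$. Consequently,

$$|G(\zeta)-A_p(\zeta)+A_{\bar p}(\bar\zeta)|\le r\quad\text{on }Q_p.\tag{2}$$

Hence $E_p\lesssim_nr_p^2w^d$, and part (a) gives the bound $w^2$.

For the second bound, let $T_p\subset\mathbb B$ be the convex hull of $Q_p$ and its reflection. We claim that

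$$\min_A\int_{Q_p}(G-A)^2\lesssim_nr\int_{T_p}\partial_u^2f.\tag{3}$$

The orthogonal projection $\Pi$ onto $u^\perp$ is at most two-to-one on $\mathbb S$ and has Jacobian $|\ell|$. Therefore every $U\ge0$ satisfies

$$\int_{Q_p}|\ell(\zeta)|\Big(\int_{[\bar\zeta,\zeta]}U\Big)d\zeta\le2\int_{T_p}U.\tag{4}$$

Put $h:=f-A_{\Pi p}\ge0$ and $H:=\max\{h(p),h(\bar p)\}$. On $D_p(2w)$, the affine function $A_p-A_{\Pi p}+r$ lies between $h$ and $h+r$, so it is nonnegative. On $D_p(w)$ it therefore lies between $1/2$ and $3/2$ times its central value $h(p)+r$. It follows that

$$\tfrac12(h(p)-r)\le h\le\tfrac32(H+r)\quad\text{on }D_p(w),\tag{5}$$

and likewise at $\bar p$.

*Case 1: $H\le24r$.* By (5), $h\le39r$ on $Q_p$ and its reflection, and hence on $T_p$. Lemma 2 gives a constant $c$ with $\int_{T_p}(\partial_uf-c)^2\le117r\int_{T_p}\partial_u^2f$. By the Cauchy–Schwarz inequality,
$$(G(\zeta)-2c\,\ell(\zeta))^2\le2|\ell(\zeta)|\int_{[\bar\zeta,\zeta]}(\partial_uf-c)^2.$$
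Now (4) yields (3).

*Case 2: $H>24r$.* Let $\zeta\in\mathbb S\cap B(p,w/10)$, and choose $p+v\in D_p(w/10)$ within $w^2/2$ of $\zeta$. By (5), $h(\zeta)+h(\bar\zeta)\ge(H-r)/2-r$. Also, $h(\Pi p)=0$ and $h(\Pi(p+10v))\le\frac32(H+r)$. Convexity then gives $h(\Pi\zeta)\le0.15(H+r)+r$. Thus
$$|\ell(\zeta)|\int_{[\bar\zeta,\zeta]}\partial_u^2f\ \ge\ h(\zeta)+h(\bar\zeta)-2h(\Pi\zeta)\ \ge\ 0.2H-3.8r\ \ge\ r.$$
Integrating over these $\zeta$ and using (4), we get $rw^d\lesssim_n\int_{T_p}\partial_u^2f$. Together with (2), this yields (3).

It remains to control the overlap of the sets $T_p$. Fix $z\in\mathbb B$ and consider the points $p$ with $z\in T_p$. They are $w$-separated and satisfy $\|\Pi p-\Pi z\|\le w$, so their number is $\lesssim_n1/w$. Their cells project into $B(\Pi z,2w)$, so $\sum\int_{Q_p}|\ell|\lesssim_nw^d$. Since $|\ell|\le1$, and $\ell$ varies by at most $2w$ on a cell,
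$$\sum_{p:\,z\in T_p}\max_{Q_p}\ell^2\le\sum_{p:\,z\in T_p}\Big(\frac1{|Q_p|}\int_{Q_p}|\ell|+2w\Big)\lesssim_n1.$$
By (3), we conclude that $\sum_pE_p/r_p\lesssim_n\int_{\mathbb B}\partial_u^2f=|\mathbb B|\,\partial_u^2\varphi(0)$. □

**Proposition 1** (**Variance of the chord estimator**) The chord estimator is unbiased for $\partial_u\varphi(x)$ and uses $\lesssim_nw^{-d}$ oracle calls. Its variance is $\lesssim_n\beta(w)\,\partial_u^2\varphi(x)$, where $\beta(w):=w^{n+1}\min\{1,w^2/\mu\}$.

*Proof.* Unbiasedness follows from Lemma 1, and the cost from Lemma 3(a). By Lemmas 1 and 3(b), the variance is
$$\lesssim_n\sum_p\frac{w^2}{r_p}|Q_p|E_p\lesssim_nw^{n+1}\min\{w^2,\partial_u^2\varphi(x)\}.$$
The claim follows because $\partial_u^2\varphi\ge\mu$. □

To analyze (CC), define $K_\delta:=\{x\in X:\Delta(x)\le\delta\}$ and $Z_\delta:=K_\delta-K_\delta$. Contracting toward $x^*$ shows that $Z_{t\delta}\subset tZ_\delta$ for $t\ge1$.

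**Lemma 4** (**One round of (CC)**) Suppose that $K_{2\delta}\subset P\subset X$ and $P-P\subset9Z_{2\delta}$. Outside an event of probability $\lesssim_n\beta(w)/\delta$, the following hold:

(a) $K_\delta\subset P'$ and $P'-P'\subset9Z_\delta$.

(b) The sampled point with the smallest $\|\hat g\|$ satisfies $\Delta(y)\lesssim_n\delta$.

*Proof.* We work in the coordinates of the round. Both sides of the variance bound in Proposition 1 are quadratic in the length of the direction. Hence $\mathsf E[(\hat g_i-g_i)^2\mid y]\lesssim_n\beta(w)\,\partial_i^2\varphi(y)$. On every line in the $i$th coordinate direction,
$$\int\frac{\partial_i^2\varphi}{(\partial_i\varphi)^2+\delta^2}\,dy_i\le\frac\pi\delta.$$
Averaging over a cube gives $\mathsf E\big[\|\hat g-g\|^2/(\|g\|+\delta)^2\big]\lesssim_n\beta(w)/\delta$. There are $\lesssim_n1$ cubes. By Markov's inequality, outside an event of the stated probability, all samples satisfy

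$$\|\hat g-g\|\le\eta(\|g\|+\delta)\le\tfrac32\eta(\|\hat g\|+\delta).\tag{6}$$

Assume (6). Since $B(0,2/n)\subset P-P\subset18Z_\delta$, the set $K_\delta$ has width at least $1/(9n)$ in every direction. By John's theorem, it contains a ball $B(c,8\eta)$.

(a) If $x\in K_\delta$, then $g^T(x-y)\le\delta$ and $\|x-y\|\le2$. So (6) gives $x\in P'$.

Conversely, let $x\in P'$. By (6), all samples satisfy $g^T(x-y)\le6\eta\|g\|+3\delta$. The ball $B((x+c)/2,4\eta)$ lies in $P$, so some sample $y$ is within $\eta$ of $(x+c)/2$. The point $c':=2y-x$ then satisfies $B(c',6\eta)\subset K_\delta$. Maximizing the tangent function of $\Delta$ at $y$ over this ball gives
$$\delta\ge\Delta(y)-g^T(x-y)+6\eta\|g\|\ge\Delta(y)-3\delta.$$
Hence $x=2y-c'\in2K_{4\delta}-K_\delta$. It follows that $P'-P'\subset2Z_{4\delta}+Z_\delta\subset9Z_\delta$.

(b) Some sample $y$ is within $\eta$ of $c$. It satisfies $B(y,7\eta)\subset K_\delta$, so its gradient has norm at most $\delta/(7\eta)$. By (6), the selected sample also has $\|g\|\lesssim_n\delta$. Finally, $\Delta(y)\le g^T(y-x^*)\le2\|g\|$. □

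**Theorem 1** (**Error of (CC)**) Let Assumption 1 hold. There is a constant $c_n$ such that, for $N\ge c_n\log(2R/\varepsilon)$, scheme (CC) with suitable parameters uses at most $N$ function values and, with probability at least $3/4$, has error at most
$$c_n\min\Big\{C\varepsilon\,N^{-\frac{n+1}{n-1}},\ \frac{C^2}\mu\,N^{-\frac{n+3}{n-1}}\Big\}.$$

*Proof.* Let $w\le w_*$ and $\delta:=c\,\beta(w)$, with $c\ge1$. Let $J\ge0$ be the least integer with $2^J\delta\ge R$. Run the rounds $j=J,\dots,0$ with level $2^j\delta$ and mesh $w_j:=\min\{w_*,2^{j/(2n+6)}w\}$. Since $\Delta\le2R$ on $X$, the first round meets the hypotheses of Lemma 4. Part (a) of that lemma passes them to the next round.

We have $\beta(w_j)\le2^{j/2}\beta(w)$, so the total failure probability is $\lesssim_nc^{-1}\sum_j2^{-j/2}$. It is at most $1/4$ for a suitable $c=c(n)$. If no round fails, the error is $\lesssim_n\beta(w)$.

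Since $\beta(w)\ge w^{n+3}$, the number of calls is always
$$\lesssim_n\sum_jw_j^{-d}\lesssim_nw^{-d}+J\lesssim_nw^{-d}+\log(2R).$$
Take $w$ to be a sufficiently large multiple of $N^{-1/d}$. □

We now turn to (WC), for which the dependence on $n$ matters. We use the localization theorem of Klartag (2017, Theorem 1.2) on the unit sphere $\mathbb S^{n+1}\subset\mathbb R^{n+2}$, whose Ricci curvature is $n$.

**Lemma 5** (Localization) Let $U$ be integrable with mean zero on $\mathbb S^{n+1}$. The uniform measure is a mixture of measures under each of which $U$ has integral zero. Each of them is a point mass, or has density $e^{-\Psi}$ with $\Psi''\ge n$ along a minimizing geodesic parametrized by arc length.

**Lemma 6** (**The smoothing noise is bounded by the optimality gap**) For $x,y\in X$,
$$\operatorname{Var}\big(f(x+z)-f(y+z)\big)\le\frac{150}{\sqrt n}\big(\Delta(x)+\Delta(y)\big).$$

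*Proof.* For $r\in[0,1]$, put $h_r(z):=f(y+r(x-y)+z)$. Define $W:=h_1-h_0$ and
$$J_0:=h_0-2h_{1/3}+h_{2/3},\qquad J_1:=h_{1/3}-2h_{2/3}+h_1,\qquad J:=J_0+J_1.$$
Then $J_0,J_1\ge0$ and $\mathsf E[J]\le\Delta(x)+\Delta(y)$. It suffices to prove $\operatorname{Var}W\le150\,\mathsf E[J]/\sqrt n$, and for this we may assume that $f$ is smooth. Direct calculation and convexity in $r$ give

$$W=3\int_{1/3}^{2/3}\partial_rh_r\,dr+J_1-J_0,\qquad\int_{1/3}^{2/3}\partial_r^2h_r\,dr\le3J.\tag{7}$$

The first $n$ coordinates of a uniform point of $\mathbb S^{n+1}$ are uniform on $\mathbb B$, so we regard these functions as functions on $\mathbb S^{n+1}$. A minimizing geodesic has length at most $\pi$. It projects to a curve $z(t)$ with $\ddot z=-z$ and $\|z\|,\|\dot z\|\le1$. Write $[\cdot]$ for the increment along such an arc. Then
$$\int\dot z^T\nabla^2h_r\,\dot z\,dt=[\dot z^T\nabla h_r]+\int z^T\nabla h_r\,dt\le2+\pi.$$
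The Cauchy–Schwarz inequality for the form $\nabla^2f\succeq0$ therefore gives $[\partial_rh_r]^2\le(2+\pi)\int\partial_r^2h_r\,dt$. Each $J_i$ is nonnegative and 4-Lipschitz, so $[J_i]^2\le|[J_i^2]|\le8\int J_i\,dt$. With (7), we obtain

$$[W]^2\le\big(3\sqrt{2+\pi}+4\big)^2\int J\,dt\le117\int J\,dt.\tag{8}$$

Apply Lemma 5 to $W-\mathsf E[W]$. Point masses contribute nothing to the variance. On a geodesic component, let $t_0$ be the mode of $e^{-\Psi}$, possibly an endpoint. Since $\Psi''\ge n$, the mass beyond a point $t$, on the side away from $t_0$, is at most $\sqrt{\pi/(2n)}\,e^{-\Psi(t)}$. The mean of $W$ on the component is $\mathsf E[W]$. Hence (8) and Fubini's theorem give
$$\int(W-\mathsf E[W])^2e^{-\Psi}\le\int(W-W(t_0))^2e^{-\Psi}\le117\sqrt{\frac\pi{2n}}\int Je^{-\Psi}.$$
Integrate over the components and use $117\sqrt{\pi/2}<150$. □

Lemma 6 is a Bernstein-type condition, a known source of fast rates (Koolen, Grünwald, and van Erven 2016). The next theorem also allows the sampling noise present in (S-SQN).

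**Theorem 2** (**Error of (WC)**) Let Assumption 1 hold. Given the past and $z_k$, let $g_k$ have mean $\nabla f(x_k+z_k)$ and covariance at most $\sigma^2I$. Suppose that $\mu>0$ or $\sigma=0$, and read $\sigma^2/\mu$ as $0$ when $\sigma=0$. There is a universal $c$ such that, if $N\ge n$ and $N\ge cn\log(NR/\varepsilon)$, then (WC) with suitable $\Lambda$ has, with probability at least $3/4$, error at most
$$c\Big(\sqrt n\,C\varepsilon+\frac{n\sigma^2}\mu\Big)\frac{\log(NR/\varepsilon)}N.$$

*Proof.* In normalized units, take $\Lambda:=150/\sqrt n+2\sigma^2/\mu$. The function $\chi$ is concave, increasing, 2-Lipschitz and smaller than 1, with $\chi(0)=0$. In particular, every $\nu_k$ is log-concave.

First we show that the mass of $\nu_k$ never increases. It suffices to prove $\mathsf E[e^{a\chi(Y)}]\le1$ for a centered log-concave variable $Y$ with standard deviation $v>0$. Such a variable has $\mathsf P(Y\le0)\ge1/e$ and density at most $1/v$ (Lovász and Vempala 2007, Lemmas 5.4 and 5.5). Thus $\mathsf P(Y\le-v/10)\ge1/4$.

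If $v\le30$, then $\mathsf E[\chi(Y)]\le-\frac14(\sqrt{1+v^2/100}-1)\le-v^2/2000$. Since $e^t\le1+t+t^2$ for $t\le1$,
$$\mathsf E[e^{a\chi(Y)}]\le1-av^2/2000+4a^2v^2\le1.$$
If $v>30$, then $\chi(-3)<-5$ gives $\mathsf E[e^{a\chi(Y)}]\le\frac34e^a+\frac14e^{-5a}\le1$.

Next, $\log\nu_N$ is Lipschitz on $X$ with constant $2a\sum_k\|g_k\|/\Lambda$. Moreover, $\mathsf E\|g_k\|\le1+\sqrt n\,\sigma\le n\Lambda$, because $\mu\le1$. Integrate $\nu_N$ over $x^*+\theta(X-x^*)$, with $\theta:=1/(N^2R)$, and use $\int\nu_N\le|X|$. This gives

$$\mathsf E[\log\nu_N(x^*)]\le n\log(1/\theta)+4aR\theta Nn\le3n\log(NR).\tag{9}$$

By convexity,
$$g_k^T(x_k-x^*)\ge f(x_k+z_k)-f(x^*+z_k)+\big(g_k-\nabla f(x_k+z_k)\big)^T(x_k-x^*).$$
Given the past, the right side has mean $\Delta(x_k)$. Its variance is at most $\Lambda\Delta(x_k)$, by Lemma 6 and the bound $\mu\|x_k-x^*\|^2\le2\Delta(x_k)$. With $t_k:=\Delta(x_k)/\Lambda$, monotonicity of $\chi$ and Jensen's inequality give
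$$\mathsf E\big[\chi(g_k^T(x_k-x^*)/\Lambda)\mid\text{past}\big]\ge1+t_k-\sqrt{1+t_k+t_k^2}\ge\frac{t_k}{2(1+t_k)}.$$
By (9), a uniformly chosen index $k$ satisfies $\mathsf E[t_k/(1+t_k)]\le\gamma:=6n\log(NR)/(aN)$. If $\gamma\le1/8$, Markov's inequality gives $t_k\le8\gamma$ with probability at least $3/4$. □

## 4 RATE ANALYSIS

We now show that no algorithm does substantially better. Following Bakhvalov (1959), we attach random signs to bumps with disjoint supports. Here the bumps must preserve convexity while leaving $\varphi$ nearly flat in the directions in which they move its minimizer.

Write $x=(v,y)\in\mathbb R^m\times\mathbb R^{n-m}$. For $\omega\in[-1,1]^{m\times M}$, let $S(\omega)\in\mathbb R^m$ be the vector of row sums.

**Lemma 7** (**Hidden signs**) Let $f^\omega:=q+\sum_{i,j}\omega_{ij}b_{ij}$, where $q$ and the $b_{ij}$ are smooth and the $b_{ij}$ have disjoint supports. Let $\varphi^\omega$ be the ball average of $f^\omega$. Suppose that $m\le N$ and $mM\ge2^{24}N$. Suppose also that there are $\alpha,\lambda>0$ with $\alpha M\sqrt m\le\lambda/4$ such that, for every $\omega\in[-1,1]^{m\times M}$:

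(a) $f^\omega$ is $\mu$-strongly convex, and $\|\nabla f^\omega\|\le1$ on $B(0,3R)$;

(b) $\nabla\varphi^\omega(0)=(\alpha S(\omega),0)$;

(c) $\nabla^2\varphi^\omega\succeq\lambda I$ on $\mathbb B$, and $\nabla^2_{vv}\varphi^\omega(v,0)\preceq256\lambda I$ whenever $\|v\|_\infty\le\alpha M/\lambda$.

Then $\mathcal E_N\ge4\alpha^2N/\lambda$, even if the oracle returns all derivatives.

*Proof.* We have $\|\nabla\varphi^\omega(0)\|\le\lambda/4$. By (c), $\varphi^\omega>\varphi^\omega(0)$ on $\mathbb S$. Hence the minimizer lies in $\mathbb B$, and Assumption 1 holds. Let $V(\omega):=\varphi^\omega(0)-\min\varphi^\omega$. Testing the point $(-\alpha S(\omega)/(256\lambda),0)$ and using strong convexity gives

$$\frac{\alpha^2\|S(\omega)\|^2}{512\lambda}\le V(\omega)\le\frac{\alpha^2\|S(\omega)\|^2}{2\lambda}.\tag{10}$$

Draw independent uniform signs $\omega_{ij}$ and fix the random seed of the algorithm. At each query, reveal the sign of the bump, if any, whose support contains the query point. This determines the answer. Let $\bar\omega$ keep the revealed signs and set the others to zero. Each newly revealed sign is unbiased given the past, so $\mathsf E\|S(\bar\omega)\|^2\le N$. Thus $\|S(\bar\omega)\|^2\le8N$ with probability at least $7/8$.

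A sum of $M$ signs takes values spaced by 2, each with probability at most $M^{-1/2}$. Hence $\mathsf P(|S_i(\omega)|<\sqrt M/32)\le1/32+M^{-1/2}\le1/16$. With probability at least $7/8$, at most half of the rows have so small a sum, and then $\|S(\omega)\|^2\ge2^{-11}mM\ge2^{13}N$. By (10),
$$\mathsf P\big(V(\omega)-2V(\bar\omega)\ge8\alpha^2N/\lambda\big)\ge3/4.$$

Let $\omega':=2\bar\omega-\omega$. This vector is also uniformly distributed, and it produces the same output as $\omega$. Since $\varphi^\omega+\varphi^{\omega'}=2\varphi^{\bar\omega}$, the errors on these two instances add up to at least $V(\omega)+V(\omega')-2V(\bar\omega)$. So with probability at least $3/4$, one of two identically distributed errors is at least $4\alpha^2N/\lambda$. Each is therefore that large with probability at least $3/8$. Averaging over the seed gives a fixed $\omega$ with the same property. □

Both constructions below use $h(x):=\sqrt{1+\|x\|^2}$, in various dimensions. This function is convex and 1-Lipschitz. It satisfies $\nabla^2h\preceq I$ everywhere and $\nabla^2h\succeq I/12$ for $\|x\|\le2$.

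**Proposition 2** (**Hard instances in fixed dimension**) For all $n\ge2$ and $N\ge1$,
$$\mathcal E_N\gtrsim_n\min\big\{N^{-\frac{n+1}{n-1}},\ \mu^{-1}N^{-\frac{n+3}{n-1}}\big\}.$$

*Proof.* Take $m=1$ and $M=2^{24}N$. Choose $w\le1/4$ with $w\asymp_nN^{-1/d}$, and points $y_1,\dots,y_M\in B(0,1/4)\subset\mathbb R^d$ at mutual distances at least $3w$. Fix a smooth function $\psi$ supported in $[-2,2]$, with $\psi(v)=v$ on $[-1,1]$. Fix a nonzero smooth function $b:\mathbb R^d\to[0,1]$ supported in the unit ball. Set
$$q:=\frac\mu2\|x\|^2+q_0,\qquad q_0:=\frac{w^2h(v)+h(y)}8,\qquad b_{1j}:=\theta\kappa_jw^2\,\psi(v)\,b\Big(\frac{y-y_j}w\Big).$$
Write $z=(z_v,z_y)$. The density of $z_y$ varies by a factor less than two on $B(0,1/2)$. We can therefore choose $\kappa_j\in[1/2,1]$ so that $\alpha:=\theta\kappa_jw^2\,\mathsf E[b((z_y-y_j)/w)]$ does not depend on $j$. Then $\alpha\asymp_n\theta w^2/N$, and disjointness gives $\alpha M\le\theta w^2$. Condition (b) of Lemma 7 holds because $q$ is even and each bump is odd in $v$.

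Let $D:=\operatorname{diag}(w^2,1,\dots,1)$. We have $\pm\nabla^2b_{1j}\preceq c_n\theta D$. On the supports of the bumps and on $B(0,2)$, we have $\nabla^2q_0\succeq D/96$. For small $\theta=\theta(n)$, it follows that $\pm\nabla^2b_{1j}\preceq\frac12\nabla^2q_0$ everywhere and $\|\nabla b_{1j}\|\le1/4$. Since $3R\mu\le1/2$, condition (a) holds.

Condition (c) holds with $\lambda:=\mu+w^2/192$, because $\partial_v^2f^\omega\le\mu+3w^2/16$. For small $\theta$ we also have $\alpha M\le\lambda/4$. Lemma 7 gives $\mathcal E_N\gtrsim_nw^4/(N(\mu+w^2))$, which is the claim. □

In high dimension we hide signs in about $n/2$ directions at once.

**Proposition 3** (**Hard instances in high dimension**) There is a universal $n_0$ such that, for $n\ge n_0$ and $n\le N\le e^{n/20}$,
$$\mathcal E_N\gtrsim\frac1N\min\Big\{\sqrt{\frac n{\log N}},\ \frac{\log n}{\mu\log N}\Big\}.$$

*Proof.* Let $m:=\lfloor n/2\rfloor$ and $k:=n-m$. Let $M$ be the least power of two with $mM\ge2^{24}N$. For large $n_0$, we have $M<e^{k/8}$.

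There is a binary linear code of length $k$ with $M$ words and minimum distance at least $k/4$. Indeed, under a random generator matrix, the word of each nonzero message has weight below $k/4$ with probability at most $e^{-k/8}$. We may replace any identically zero coordinate by a nonzero linear form. Encode the words as vectors in $\{\pm k^{-1/2}\}^k$, forming a set $\mathcal A_2=\{a_1,\dots,a_M\}$. These vectors sum to zero, and coordinate sign changes permute them transitively. Let $\mathcal A_1:=\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$. In both sets, distinct vectors have inner product at most $1/2$.

For $l=1,2$ and $a\in\mathcal A_l$, define
$$t_l:=\frac1{400\sqrt{2n\log|\mathcal A_l|}},\qquad L_l(u):=\log\sum_{a'\in\mathcal A_l}e^{a'^Tu/t_l},\qquad\pi_a(u):=e^{a^Tu/t_l-L_l(u)}.$$
With $\bar a:=\sum_a\pi_aa$, we have $\nabla L_l=\bar a/t_l$, $\nabla\pi_a=\pi_a(a-\bar a)/t_l$ and $\nabla^2L_l=t_l^{-2}\sum_a\pi_a(a-\bar a)(a-\bar a)^T$. Consequently,

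$$\nabla\pi_a\nabla\pi_a^T\preceq\nabla^2L_l,\qquad\pm\nabla^2\pi_a\preceq\nabla^2L_l\preceq t_l^{-2}\sum_{a'}\pi_{a'}a'a'^T.\tag{11}$$

Fix a smooth function $\psi:[0,1]\to[0,1]$ equal to 0 on $[0,0.6]$ and to 1 on $[0.9,1]$. For a small universal $\theta$, let $\tau:=\theta\min\{t_1,t_2\}$ and $\lambda_0:=\tau/(mt_1^2)$. Set
$$q:=\frac\mu2\|x\|^2+\lambda_0h(x)+\tau L_1(v)+\tau L_2(y),$$
$$b_{ij}:=\theta\tau\big[\psi(\pi_{e_i}(v))-\psi(\pi_{-e_i}(v))\big]\,\psi(\pi_{a_j}(y)).$$
At most one weight in each block can reach $0.6$, so the supports are disjoint. We verify the conditions of Lemma 7.

*Condition (a).* By (11) and the product rule, $\pm\nabla^2b_{ij}\preceq\tau\nabla^2(L_1+L_2)$ for small $\theta$. Hence $f^\omega-\frac\mu2\|x\|^2-\lambda_0h$ is convex. Also, $\tau/t_l\le\theta$ and $\lambda_0\le\theta/(mt_1)\lesssim\theta$. So $\|\nabla f^\omega\|\le1/2+O(\theta)\le1$ on $B(0,3R)$.

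*Condition (b).* By symmetry, $\mathsf E[\nabla q(z)]=0$. Since $b_{ij}$ is odd in $v_i$, only its derivative in $v_i$ can have nonzero mean. By symmetry, this mean is a number $\alpha$ independent of $(i,j)$. Let $\zeta$ be uniform on $\mathbb S$, and let $\pi_{\max}$ denote the largest weight in a block. Summing (1) over the bumps gives

$$mM\alpha=n\theta\tau\,\mathsf E\big[\|\zeta_v\|_\infty\,\psi(\pi_{\max}(\zeta_v))\,\psi(\pi_{\max}(\zeta_y))\big].\tag{12}$$

We claim that this expectation has order $\sqrt{(\log n)/n}$. Write $\zeta=\Gamma/\|\Gamma\|$, with $\Gamma$ standard Gaussian. The upper bound follows from $\mathsf E\|\zeta_v\|_\infty=\mathsf E\|\Gamma_v\|_\infty/\mathsf E\|\Gamma\|$.

For the lower bound, evaluate the weights of block $l$ at $\Gamma_l/(2\sqrt n)$, where $\Gamma_1:=\Gamma_v$ and $\Gamma_2:=\Gamma_y$. The bound on inner products gives $\|\bar a\|^2\le(1+\pi_{\max})/2$. By Gaussian integration by parts,
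$$\sqrt{2\log|\mathcal A_l|}\ \ge\ \mathsf E[\bar a^T\Gamma_l]=\frac{\mathsf E[1-\|\bar a\|^2]}{2\sqrt n\,t_l}\ \ge\ \frac{\mathsf E[1-\pi_{\max}]}{4\sqrt n\,t_l}.$$
Thus $\mathsf E[1-\pi_{\max}]\le0.01$, and $\mathsf P(\pi_{\max}<0.9)\le0.1$ in each block. Moreover, $\mathsf P(\|\Gamma\|>2\sqrt n)\le1/4$, and $\mathsf P(\|\Gamma_v\|_\infty<\sqrt{\log m})\le0.1$ for large $n$. Dilating the argument can only increase $\pi_{\max}$. So with probability at least $0.45$, the integrand in (12) is at least $\sqrt{\log m}/(2\sqrt n)$. This proves the claim. With constants independent of $\theta$, we obtain

$$\alpha M\asymp\frac{\theta\tau}{mt_1}=\theta\lambda_0t_1.\tag{13}$$

*Condition (c).* The lower bound holds with $\lambda:=\mu+\lambda_0/12$. For small $\theta$, (13) gives $\alpha M/\lambda\le t_1$, and hence also $\alpha M\sqrt m\le\lambda/4$. If $\|v\|_\infty\le t_1$ and $a\in\mathcal A_1$, then $\mathsf E[\pi_a(v+z_v)]\le e^2\,\mathsf E[\pi_a(z_v)]=e^2/(2m)$. By (11),
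$$\nabla_{vv}^2\varphi^\omega(v,0)\preceq(\mu+\lambda_0+2e^2\lambda_0)I\preceq256\lambda I.$$

Now fix $\theta$. Since $mM\asymp N$, Lemma 7 and (13) give
$$\mathcal E_N\gtrsim\frac{(\tau/t_1)^2}{N(\mu+\lambda_0)}\asymp\frac1N\min\Big\{m\tau,\ \frac{(\tau/t_1)^2}\mu\Big\}.$$
It remains to note that $\tau\gtrsim(n\log N)^{-1/2}$ and $t_1\asymp(n\log n)^{-1/2}$. □

**Theorem 3** (**Minimax rate statements**) Consider the class of Assumption 1 with the exact oracle of Definition 1.

(a) For every $n\ge2$ there is $c_n$ such that, for all $N\ge c_n\log(2R/\varepsilon)$,
$$\mathcal E_N\asymp_n\min\Big\{C\varepsilon\,N^{-\frac{n+1}{n-1}},\ \frac{C^2}\mu\,N^{-\frac{n+3}{n-1}}\Big\}.$$

(b) There are universal $c$ and $n_0$ such that, if $n\ge n_0$, $n\le N\le e^{n/20}$ and $N\ge cn\log(NR/\varepsilon)$, then
$$\frac1N\min\Big\{\frac{\sqrt n\,C\varepsilon}{\sqrt{\log N}},\ \frac{C^2\log n}{\mu\log N}\Big\}\lesssim\mathcal E_N\lesssim\frac1N\min\Big\{\sqrt n\,C\varepsilon\log\frac{NR}\varepsilon,\ \frac{C^2}\mu\Big\}.$$

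Both lower bounds hold for infinitely differentiable $f$, even if the oracle returns all derivatives. They also bound the worst-case expected error from below.

*Proof.* Part (a) combines Theorem 1 and Proposition 2. In part (b), the lower bound is Proposition 3, and the first upper bound is Theorem 2 with $\sigma=0$. For the second, apply projected stochastic approximation with weighted averaging to $f_\varepsilon$ on $X$. Its stochastic gradients have norm at most $C$, so its expected error is at most $2C^2/(\mu(N+1))$ (Lacoste-Julien, Schmidt, and Bach 2012). Markov's inequality gives the required confidence. The last two assertions follow from Lemma 7 and the nonnegativity of the error. □

## 5 CONCLUDING REMARKS

We have measured how far the $1/N$ guarantee of (S-SQN) for the smoothed problem can be improved with an exact oracle. In fixed dimension the optimal rate is $N^{-(n+3)/(n-1)}$, and it is still $N^{-(n+1)/(n-1)}$ without strong convexity. In high dimension the exponent $1$ is optimal for budgets up to $e^{n/20}$. There, up to logarithms, smoothing is worth as much as a strong convexity parameter of $C/(\sqrt n\,\varepsilon)$.

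These results count oracle calls only. Scheme (CC) needs exact function values, and its constants grow rapidly with $n$. Scheme (WC) tolerates noisy gradients, but it requires centroids of log-concave densities. It remains open to close the logarithmic gap in Theorem 3(b), to find the fixed-dimension rate when only gradients are observed, and to attain Theorem 2 with an inexpensive update rule for $H_k$.
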